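# Token Diffusion for Electrical Flow Estimation: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potentials of a resistive network can be estimated by releasing random walkers at the source, removing them at the sink, and letting each node count the walkers it holds. Becchetti, Bonifaci and Natale proved that the expected estimate converges to the solution of Kirchhoff's equations that vanishes at the sink. They bounded the rate in terms of the weights and of the algebraic connectivity of the network without its sink.

We give a short, self-contained proof of their theorem, for every connected undirected network with positive weights and at least three nodes. The rate bound comes from one application of the Cauchy–Schwarz inequality. The proof also doubles their lower bound on the eigenvalue that governs convergence, and complete graphs show that no further constant factor can be gained.

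## 1 Introduction

An electrical flow is determined by a linear system that involves the whole network, yet the nodes can approximate it by local exchanges alone. The *token diffusion* process of Becchetti, Bonifaci and Natale [2] is a particularly simple way to do so. Tokens enter at the source at a constant rate and walk at random until they reach the sink. Each node estimates its potential by rescaling the number of tokens it currently holds.

The main theorem of [2] describes how fast the bias of this estimate decays. Let the sink be node $n$, let $w_{uv}$ be the edge weights, and let $\mathrm{vol}_{\max}$ be the largest weighted degree. Let $\mu$ be the second smallest Laplacian eigenvalue of the network with the sink deleted, and put

$$
\sigma=\frac1{n-1}\sum_{u\sim n}\frac{w_{un}}{w_{un}+\mu},
\qquad
\gamma=\frac{\mu\,\sigma}{\mathrm{vol}_{\max}}, \tag{1}
$$

where the sum runs over the neighbours of the sink. Theorems 4.9 and 4.11 of [2] state that the expected estimate converges to the grounded potentials with error $O((1-\underline\lambda)^t)$ after $t$ rounds, and that $\underline\lambda\ge\gamma/2$. Here $\underline\lambda$ is the smallest eigenvalue of the normalized grounded Laplacian. The resulting rate is stated there as $O\big((1-\frac{n-1}{2n}\gamma)^t\big)$.

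The original proof passes through nine numbered statements. This suggests two questions:

- **(Q1)** Is there a direct argument that explains the form of (1)?
- **(Q2)** Is the factor $1/2$ necessary?

### 1.1 Our contribution

For (Q1), we prove the whole theorem in three steps of a few lines each. We use only the spectral theorem and the Cauchy–Schwarz inequality, and no result of [2]. There are two simplifications.

1. **Correctness.** In [2], a Perron–Frobenius argument shows that the iteration contracts. The limit is then constructed as a Neumann series and checked against Kirchhoff's equations. We instead subtract the iteration from those equations. In the degree-weighted norm, the matrix acting on the error has norm exactly $1-\underline\lambda$ (Lemmas 3.1 and 3.2).

2. **Rate.** In [2], an eigenvector is split into a constant part and an orthogonal part. A quadratic function of the second part is minimized by calculus, and two cases are treated according to which part is longer. We replace this by one weighted Cauchy–Schwarz inequality, with weights $w_{un}+\mu$. These weights are the denominators in (1) (Theorem 3.3).

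The factor $1/2$ came from the case distinction and disappears with it. We obtain $\underline\lambda\ge\gamma$, in which the constant is optimal (Remark 2). This answers (Q2).

The theorem concerns the expectation of the estimator. The bounds of [2] on its fluctuations and on the number of messages are separate statements, which we do not revisit.

### 1.2 Related work

**Token diffusion.** The process, the estimator and the expression (1) are due to [2]. Gillani and Bagchi [4] later used a related random walk process in a distributed Laplacian solver. We know of no published proof of the theorem above other than the original one. Our treatment of correctness follows the textbook analysis of stationary iterative methods [8].

**Grounded Laplacians.** Like [2], we write the grounded Laplacian as the Laplacian of the sink-free graph plus a diagonal matrix. Pirani and Sundaram [7] used this decomposition earlier. For an unweighted graph with $\mu>0$ and a sink of degree $d$, their eigenvector estimate bounds the least eigenvalue of the grounded Laplacian from below by $\frac{d}{n-1}(1-2\sqrt d/\mu)$. This is informative when $\mu>2\sqrt d$.

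**Killed Markov chains.** Our main step adapts a classical idea. If $f$ vanishes on a set $B$, then Cauchy–Schwarz gives $\mathrm{Var}_\pi f\ge\pi(B)\,\mathbb E_\pi f^2$. Hence the least eigenvalue of the Laplacian of a reversible chain killed on $B$ is at least $\pi(B)$ times the spectral gap. See Goel, Montenegro and Tetali [5, eq. (1.4)], and also Aldous and Fill [1, Chapter 3]. Putting weights in that inequality handles finite and unequal conductances to the sink. In matrix terms, the weighted inequality is the familiar test for a diagonal matrix minus a rank-one matrix to be positive semidefinite; compare [6].

**Schrödinger operators.** Bonnefont and Ouhabaz [3] bound the bottom of the spectrum of a Laplacian plus a potential on a manifold. They write the variance as a double integral and estimate the integrand for each pair of points. In our setting, that method leads to minimizing $\frac\mu2(x_u-x_v)^2+w_{vn}x_v^2$ over $x_v$ for each pair $u,v$, and yields (1) with denominators $2w_{un}+\mu$. This would recover the constant of [2], but not the optimal one. Our argument needs neither the double sum nor the minimization.

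### 1.3 Outline

Section 2 fixes notation, and Section 3 proves the theorem. Section 4, which that proof does not use, applies the same norm to the deterministic process of [2]. Section 5 concludes.

## 2 Preliminaries and notation

Throughout, $\mathcal G$ is a connected undirected graph on $\{1,\dots,n\}$ with positive edge weights $w_{uv}$, and $w_{uv}=0$ for non-edges. We assume $n\ge3$, so that $\mu$ is defined. The sink is $n$, and the source is a node $s$ of $U=\{1,\dots,n-1\}$. We write $\mathrm{vol}(u)=\sum_v w_{uv}$, with extreme values $\mathrm{vol}_{\min}$ and $\mathrm{vol}_{\max}$.

Let $A=(w_{uv})$, $D=\mathrm{diag}(\mathrm{vol}(u))$, $L=D-A$ and $P=D^{-1}A$. An underlined matrix has the row and column of the sink deleted, so that $\underline L=\underline D-\underline A$ and $\underline P=\underline D^{-1}\underline A$. Vectors in $\mathbb R^U$ are extended by zero at the sink when needed, and $\boldsymbol\chi_u$ is the indicator vector of $u$. Besides the Euclidean norm $\|\cdot\|$, we use

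$$
\langle\mathbf x,\mathbf y\rangle_D=\sum_u \mathrm{vol}(u)\,x_uy_u,
\qquad
\|\mathbf x\|_D^2=\langle\mathbf x,\mathbf x\rangle_D .
$$

The two norms satisfy

$$
\mathrm{vol}_{\min}\|\mathbf x\|^2\le\|\mathbf x\|_D^2\le \mathrm{vol}_{\max}\|\mathbf x\|^2. \tag{2}
$$

Let $\overline L$ be the Laplacian of the subgraph induced by $U$. Its second smallest eigenvalue is $\mu\ge0$, written $\overline\lambda_2$ in [2]. Separating the edges at the sink from the others gives, for $\mathbf x\in\mathbb R^U$,

$$
\mathbf x^\top\underline L\,\mathbf x
=\sum_{\{u,v\}\text{ edge of }\mathcal G}w_{uv}(x_u-x_v)^2
=\mathbf x^\top\overline L\,\mathbf x+\sum_{u\in U}w_{un}x_u^2. \tag{3}
$$

Since $\mathcal G$ is connected and $x_n=0$, the middle sum vanishes only for $\mathbf x=\mathbf 0$. Therefore

$$
\underline\lambda:=\min_{\mathbf x\in\mathbb R^U,\ \|\mathbf x\|_D=1}\mathbf x^\top\underline L\,\mathbf x\;>\;0. \tag{4}
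$$

This is the smallest eigenvalue of $\underline D^{-1/2}\underline L\,\underline D^{-1/2}$, as in [2].

Kirchhoff's equations are $L\mathbf p=\mathbf b$, with $\mathbf b=\boldsymbol\chi_s-\boldsymbol\chi_n$. Their *grounded* solution, the one with $p_n=0$, is $\mathbf p=\underline L^{-1}\boldsymbol\chi_s$. Indeed, this vector solves the first $n-1$ equations, and the last one follows because the entries of both $L\mathbf p$ and $\mathbf b$ sum to zero.

We need two standard consequences of the spectral theorem.

**Fact 1.** *The norm of a self-adjoint operator $M$ on a finite-dimensional real inner product space equals its spectral radius. It also equals the maximum of $|\langle\mathbf x,M\mathbf x\rangle|$ over unit vectors $\mathbf x$.*

**Fact 2.** *For every $\mathbf x\in\mathbb R^U$,*

$$
\mathbf x^\top\overline L\,\mathbf x\ \ge\ \mu\Big(\sum_{u\in U}x_u^2-\frac1{n-1}\Big(\sum_{u\in U}x_u\Big)^2\Big).
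$$

Fact 2 holds because $\overline L\mathbf 1=\mathbf 0$, the eigenvalues of $\overline L$ on $\mathbf 1^\perp$ are at least $\mu$, and the bracket is the squared length of the projection of $\mathbf x$ on $\mathbf 1^\perp$.

## 3 The token diffusion method

Fix an integer $K\ge1$. The network starts with no tokens, and each round of the process of [2] has two steps.

1. Every token moves independently, going from its node $v$ to $u$ with probability $w_{vu}/\mathrm{vol}(v)$.
2. The source receives $K$ new tokens, and the tokens at the sink are removed.

If $Z_K^{(t)}(u)$ tokens are at $u$ after $t$ rounds, the estimate of $p_u$ is

$$
V_K^{(t)}(u)=\frac{Z_K^{(t)}(u)}{K\,\mathrm{vol}(u)}.
$$

We write $\mathbf p^{(t)}=\mathbb E\,\mathbf V_K^{(t)}$. This vector vanishes at the sink, so we regard it as an element of $\mathbb R^U$.

### 3.1 Correctness

We first compute the error exactly.

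**Lemma 3.1.** *For every $t\ge0$, we have $\mathbf p-\mathbf p^{(t)}=\underline P^{\,t}\,\mathbf p$.*

*Proof.* By linearity of expectation, for $u\in U$,

$$
\mathbb E Z_K^{(t+1)}(u)=\sum_{v\in U}\frac{w_{vu}}{\mathrm{vol}(v)}\,\mathbb E Z_K^{(t)}(v)+Kb_u .
$$

After division by $K$, this reads $\underline D\,\mathbf p^{(t+1)}=\underline A\,\mathbf p^{(t)}+\boldsymbol\chi_s$. Subtracting it from $\underline D\,\mathbf p=\underline A\,\mathbf p+\boldsymbol\chi_s$ gives $\mathbf p-\mathbf p^{(t+1)}=\underline P\,(\mathbf p-\mathbf p^{(t)})$. The claim follows since $\mathbf p^{(0)}=\mathbf 0$. ∎

**Lemma 3.2.** *The operator norm of $\underline P$ with respect to $\|\cdot\|_D$ is $1-\underline\lambda$, and so is its spectral radius.*

*Proof.* The form $\langle\mathbf x,\underline P\mathbf y\rangle_D=\mathbf x^\top\underline A\,\mathbf y$ is symmetric. By Fact 1, both quantities therefore equal

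$$
\max_{\|\mathbf x\|_D=1}|\mathbf x^\top\underline A\,\mathbf x|
\overset{(a)}=\max_{\|\mathbf x\|_D=1}\mathbf x^\top\underline A\,\mathbf x
\overset{(b)}=1-\underline\lambda .
$$

For $(a)$, let $y_u=|x_u|$. Then $\|\mathbf y\|_D=\|\mathbf x\|_D$, and $|\mathbf x^\top\underline A\,\mathbf x|\le\mathbf y^\top\underline A\,\mathbf y$ because the weights are nonnegative. For $(b)$, use $\underline A=\underline D-\underline L$ and (4). ∎

Since $\underline\lambda>0$, the two lemmas already show that $\mathbf p^{(t)}\to\mathbf p$.

### 3.2 Convergence rate

By (3) and Fact 2, the form $\mathbf x^\top\underline L\,\mathbf x$ is at least a weighted sum of squares minus a single square. Cauchy–Schwarz shows that this square cancels at most a fraction $1-\sigma$ of the sum.

**Theorem 3.3.** *With $\gamma$ as in (1), we have $\underline\lambda\ge\gamma$.*

*Proof.* If $\mu=0$ then $\gamma=0$, so assume $\mu>0$. All sums below run over $U$. Put $a_u=w_{un}+\mu$, so that $\frac1{n-1}\sum_u\mu/a_u=1-\sigma$. For every $\mathbf x\in\mathbb R^U$,

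$$
\begin{aligned}
\mathbf x^\top\underline L\,\mathbf x
&\overset{(a)}\ge\sum_u a_ux_u^2-\frac{\mu}{n-1}\Big(\sum_u x_u\Big)^2\\
&\overset{(b)}\ge\sum_u a_ux_u^2-\frac{\mu}{n-1}\Big(\sum_u\frac1{a_u}\Big)\sum_u a_ux_u^2
\;=\;\sigma\sum_u a_ux_u^2 ,
\end{aligned}
$$

where $(a)$ combines (3) with Fact 2, and $(b)$ is Cauchy–Schwarz. Since $a_u\ge\mu\ge\mu\,\mathrm{vol}(u)/\mathrm{vol}_{\max}$, the last expression is at least $\gamma\|\mathbf x\|_D^2$. ∎

### 3.3 Time complexity

The three steps combine into the main theorem.

**Theorem 3.4.** *Let $\mathcal G$ be a connected undirected graph with positive weights and $n\ge3$ nodes, and let $K\ge1$. The expected estimate converges to the grounded solution $\mathbf p$ of Kirchhoff's equations. For every $t\ge0$,*

$$
\big\|\mathbb E\,\mathbf V_K^{(t)}-\mathbf p\big\|_D
\le(1-\underline\lambda)^t\,\|\mathbf p\|_D
\le\Big(1-\frac{\mu}{(n-1)\,\mathrm{vol}_{\max}}\sum_{u\sim n}\frac{w_{un}}{w_{un}+\mu}\Big)^{t}\|\mathbf p\|_D ,
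$$

*where $0<\underline\lambda\le1$. The same bounds hold in the Euclidean norm with an additional factor $\sqrt{\mathrm{vol}_{\max}/\mathrm{vol}_{\min}}$.*

*Proof.* Lemmas 3.1 and 3.2 give the first inequality and $1-\underline\lambda\ge0$. Convergence follows from (4), and the second inequality from Theorem 3.3. The Euclidean version follows from (2). ∎

Since $\gamma\ge\frac{n-1}{2n}\gamma$, this contains Theorem 4.11 of [2]. If $\mu>0$, the relative bias in the norm $\|\cdot\|_D$ is at most $\varepsilon$ once $t\ge\gamma^{-1}\ln(1/\varepsilon)$. Each term $\mu w_{un}/(w_{un}+\mu)$ is increasing in $\mu$. Hence $\mu$ may be replaced by any nonnegative lower bound, such as the one in terms of edge expansion used in [2].

**Remark 1 (the prefactor).** The explicit constant in the proof of [2, Theorem 4.4] is also recovered. We have

$$
\underline\lambda\,\|\mathbf p\|_D^2\le\mathbf p^\top\underline L\,\mathbf p=p_s\le\frac{\|\mathbf p\|_D}{\sqrt{\mathrm{vol}(s)}},
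$$

so Theorem 3.4 and (2) give

$$
\|\mathbf p^{(t)}-\mathbf p\|
\le\frac{(1-\underline\lambda)^t}{\underline\lambda\sqrt{\mathrm{vol}_{\min}\,\mathrm{vol}(s)}}
\le\sqrt{\frac{\mathrm{vol}_{\max}}{\mathrm{vol}_{\min}}}\;\frac{(1-\underline\lambda)^t}{\underline\lambda\,\mathrm{vol}(s)} .
$$

The right-hand side is the bound obtained there.

**Remark 2 (the constant is optimal).** On the complete graph with unit weights, $\mu=\mathrm{vol}_{\max}=n-1$, so $\gamma=\sigma=1/n$. The matrix $\underline P$ is nonnegative with all row sums equal to $(n-2)/(n-1)$, so $\underline\lambda=1/(n-1)$ by Lemma 3.2. Thus $\underline\lambda/\gamma\to1$ as $n\to\infty$, and no inequality $\underline\lambda\ge C\gamma$ with a constant $C>1$ holds for all networks.

## 4 Jacobi's method

The other process studied in [2] is the deterministic iteration $\tilde{\mathbf p}(t+1)=D^{-1}(A\tilde{\mathbf p}(t)+\mathbf b)$ on $\mathbb R^n$, started anywhere. For completeness, we record its error bound. The idea of the proof is that of [2], and the norm $\|\cdot\|_D$ only shortens the calculation.

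Let $\mathbf e(t)=\mathbf p-\tilde{\mathbf p}(t)$, and let $\mathbf e_\perp(t)$ be its Euclidean projection on $\mathbf 1^\perp$. Let $1=\rho_1\ge\dots\ge\rho_n$ be the eigenvalues of $P$, and put $\rho_*=\max_{i\ge2}|\rho_i|$. (For bipartite graphs $\rho_*=1$, and the bound gives no decay.)

**Proposition 4.1** ([2, Theorem 3.1]). *For every $t\ge0$,*

$$
\|\mathbf e_\perp(t)\|\le\sqrt{\mathrm{vol}_{\max}/\mathrm{vol}_{\min}}\;\rho_*^t\,\|\mathbf e_\perp(0)\|.
$$

*Proof.* Subtracting the iteration from $\mathbf p=D^{-1}(A\mathbf p+\mathbf b)$ gives $\mathbf e(t)=P^t\mathbf e(0)$. Write $\mathbf e(0)=\mathbf f+\alpha\mathbf 1$ with $\langle\mathbf f,\mathbf 1\rangle_D=0$. The operator $P$ is self-adjoint for this inner product and fixes $\mathbf 1$. Hence $\mathbf e(t)=P^t\mathbf f+\alpha\mathbf 1$ and $\|P^t\mathbf f\|_D\le\rho_*^t\|\mathbf f\|_D$.

In either inner product, projecting orthogonally to $\mathbf 1$ gives the shortest translate of a vector along $\mathbf 1$. Thus $\|\mathbf e_\perp(t)\|\le\|P^t\mathbf f\|$ and $\|\mathbf f\|_D\le\|\mathbf e_\perp(0)\|_D$. Now apply (2). ∎

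## 5 Outlook

The proof uses two properties of the network: its weights are symmetric, and they do not change over time. In the biological models that motivate [2], the weights adapt to the flow, so both the potentials and the norm $\|\cdot\|_D$ vary from round to round. Lemma 3.2 gives a contraction in each single round, which may be a useful starting point for analyzing such models.
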